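# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR COMPLEXITY REGULARIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Barron's Network Convergence Theorem bounds the risk of complexity regularized estimators, chosen from a countable class on the basis of independent, identically distributed data. It covers bounded loss functions, squared error with bounded responses and candidates, and correctly specified log-likelihood loss. We derive all three cases from one elementary lemma, without tail probabilities, Bernstein-type inequalities, or convex duality. The resulting bounds hold at every sample size and have an explicit remainder. The remainder is absorbed by the index of approximation when the complexities are bounded away from zero. Examples show that some such convention is needed in the original statement.

## I. INTRODUCTION

Complexity regularization selects a network by minimizing the empirical loss plus a penalty, which is either linear in the complexity or proportional to its square root. The main theorem of Barron [1] bounds the risk of the selected network by the best available tradeoff between accuracy and complexity. Here we give a single short argument for its three conclusions.

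The proof outlined in [1], and developed in [2], bounds the probability of a large error for each candidate, sums over candidates, and integrates. It uses Hoeffding's inequality for bounded loss and an inequality of Bennett or Bernstein for squared error, and it relies on [3] for the likelihood case. Tail integration is also the usual route for square-root penalties, as in [4].

For likelihoods, Li [5] found a direct argument for the penalty multiplier $\lambda=2$; see [6] for an account and [7] for a recent version using tails. Zhang [8] covered all $\lambda>1$ by convex duality, followed by a Taylor expansion argument comparing Rényi divergence with Hellinger distance. This exponential moment method extends to other losses [9,10]. It uses one exponent for all candidates, which suits a linear penalty.

We let the exponent depend on the candidate, and we bound the error directly by a sum of exponentials, using $x\le e^{x-1}$. One lemma then handles both penalties, and each conclusion reduces to a calculation for a single observation. For likelihoods with $\lambda=2$ this is about as short as Li's argument. The saving is that the same few lines give the entire theorem.

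The ingredients have precedents. Summing exponential moments against the complexities comes from [3,5,8]. Closest to our lemma is the work of Grünwald, Pérez-Ortiz and Mhammedi [11, Sec. 5], who allow a data-dependent exponent at the price of an additive correction in expectation. A related maximal inequality, under tail conditions, is in [12]. Our contribution is the reduction of the whole theorem to this device, with an explicit exponent for the square-root penalty.

Section II collects the inequalities we use, and Section III defines the estimators. The theorem is stated and proved in Section IV and applied to classification in Section V.

## II. ELEMENTARY INEQUALITIES

Besides $1+x\le e^x$, we need two known facts.

**Hoeffding's Lemma [13]:** *If $W$ takes values in an interval of length $b$, then for all real $s$,*

$$E\,e^{s(W-EW)}\le e^{s^2b^2/8}. \tag{1}$$

Indeed, let $\psi(s)$ be the logarithm of the left side. Then $\psi(0)=\psi'(0)=0$, and $\psi''(s)$ is the variance of $W$ under the law reweighted in proportion to $e^{sW}$. This variance is at most $b^2/4$, since $W$ is within $b/2$ of the midpoint of the interval. Hence $\psi(s)\le s^2b^2/8$.

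The second fact is the weighted arithmetic-geometric mean inequality for $\sqrt p$ and $\sqrt q$, squared. For $p,q\ge0$ and $0<\alpha<1$,

$$p^\alpha q^{1-\alpha}\le\big(\alpha\sqrt p+(1-\alpha)\sqrt q\big)^2=\alpha p+(1-\alpha)q-\alpha(1-\alpha)(\sqrt p-\sqrt q)^2. \tag{2}$$

Sharper refinements of this kind are in [14].

## III. PERFORMANCE CRITERIA

### Loss Functions

The data $(X_i,Y_i)_{i=1}^n$ are independent copies of $(X,Y)$. For a loss $d(Y,f(X))$, let $f^*$ minimize the expected loss among all measurable functions, and write

$$\ell_f=d(Y,f(X))-d(Y,f^*(X)),\qquad r(f,f^*)=E\,\ell_f\ge0 .$$

For squared error, $f^*(X)=E[Y\mid X]$ and $r(f,f^*)=E(f(X)-f^*(X))^2$.

For log-likelihood loss, $d(Y,f(X))=-\log p(Y\mid f(X))$, where $p(\cdot\mid f(x))$ is a probability density with respect to a measure $\nu$. The squared Hellinger distance is

$$d_H^2(f(x),f^*(x))=\int\Big(\sqrt{p(y\mid f(x))}-\sqrt{p(y\mid f^*(x))}\Big)^2\,\nu(dy).$$

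### Complexity Regularization

Let $\Gamma_n$ be a countable collection of networks, or of any measurable functions, with complexities $C_n(f)$ satisfying

$$\sum_{f\in\Gamma_n}e^{-C_n(f)}\le c_0<\infty. \tag{3}$$

**Definition:** For $\lambda>0$, the estimators $\hat f_n^{(1)}$ and $\hat f_n^{(2)}$ minimize over $\Gamma_n$, respectively,

$$\frac1n\sum_{i=1}^n d(Y_i,f(X_i))+\lambda\sqrt{\frac{C_n(f)}n}\qquad\text{and}\qquad\frac1n\sum_{i=1}^n d(Y_i,f(X_i))+\lambda\frac{C_n(f)}n .$$

The corresponding indices of approximation are

$$R_n^{(1)}=\inf_{f\in\Gamma_n}\Big(r(f,f^*)+\lambda\sqrt{\frac{C_n(f)}n}\Big),\qquad R_n^{(2)}=\inf_{f\in\Gamma_n}\Big(r(f,f^*)+\lambda\frac{C_n(f)}n\Big).$$

The first criterion presupposes $C_n(f)\ge0$. As in [1], minimizers are assumed to exist. Ties are broken by a fixed enumeration. Risks are averaged over the sample and an independent copy of $(X,Y)$.

## IV. CONVERGENCE RESULTS

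**Network Convergence Theorem:** *Assume (3). The following hold for every $n$.*

*(a) If $d(Y,f(X))$ lies in a fixed interval of length $b$ for all $f\in\Gamma_n$, and $\lambda\ge b/\sqrt2$, then*

$$E\,r(\hat f_n^{(1)},f^*)\le R_n^{(1)}+\frac{\lambda c_0}{2\sqrt n}. \tag{4}$$

*(b) For squared error loss, if $Y$ and all $f(X)$, $f\in\Gamma_n$, lie in a common interval of length $b$, and $\lambda>b^2/2$, then*

$$E\big(\hat f_n^{(2)}(X)-f^*(X)\big)^2\le\frac{\lambda+b^2}{\lambda-b^2/2}\Big(R_n^{(2)}+\frac{\lambda c_0}n\Big). \tag{5}$$

*(c) For log-likelihood loss, if $p(\cdot\mid f^*(X))$ is the true conditional density and $\lambda>1$, then*

$$E\,d_H^2\big(\hat f_n^{(2)}(X),f^*(X)\big)\le\frac{\lambda}{\lambda-1}\Big(R_n^{(2)}+\frac{\lambda c_0}n\Big). \tag{6}$$

*In particular, if $C_n(f)\ge l>0$ for all $f\in\Gamma_n$ and all large $n$, these risks are $O(R_n^{(1)})$, $O(R_n^{(2)})$ and $O(R_n^{(2)})$, respectively.*

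The last sentence gives conclusions (10)–(12) of [1], where the requirements are $\lambda>b/\sqrt2$, $\lambda\ge4b^2$ and $\lambda>1$. The lower bound $l$ is the nondegeneracy condition of [3]. It is not written in the theorem of [1], but it holds for the complexities constructed there. Without any such condition that theorem is false, as we show after the proof.

**Selection Lemma:** *Assume (3). For each $f\in\Gamma_n$, let $U_f$ be a function of one observation with values in $(-\infty,\infty]$, and let $\bar U_f$ be its sample average. Let $\hat f$ minimize $\bar U_f$. If numbers $\rho(f)\ge0$ and $t_f\ge t>0$ satisfy*

$$E\,e^{t_f(\rho(f)-U_f)}\le e^{(1-C_n(f))/n}\qquad\text{for all }f\in\Gamma_n, \tag{7}$$

*then*

$$E\,\rho(\hat f)\le\inf_{g\in\Gamma_n}E\,U_g+\frac{c_0}{nt}.$$

**Proof:** Put $x_f=nt_f(\rho(f)-\bar U_f)$. By independence and (7), $E\,e^{x_f-1}\le e^{-C_n(f)}$. Fix $g$ with $EU_g<\infty$; by (7), $U_g$ is then integrable. Since $\bar U_{\hat f}\le\bar U_g$ and $\max(x,0)\le e^{x-1}$,

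$$\rho(\hat f)-\bar U_g\;\le\;\frac{x_{\hat f}}{nt_{\hat f}}\;\le\;\frac1{nt}\sum_{f\in\Gamma_n}e^{x_f-1}. \tag{8}$$

Take expectations and use (3). ∎

**Proof of the Theorem:** Write $C=C_n(f)$.

*(a)* We may assume that $Ed(Y,f^*(X))$ is finite, since otherwise $R_n^{(1)}=\infty$. Take

$$U_f=d(Y,f(X))-Ed(Y,f^*(X))+\lambda\sqrt{C/n},\qquad\rho(f)=r(f,f^*),$$

$$t_f=\frac{2(\sqrt C+1)}{\lambda\sqrt n},\qquad t=\frac2{\lambda\sqrt n}.$$

By (1) and $b^2/8\le\lambda^2/4$, the logarithm of the left side of (7) is at most

$$\frac{t_f^2\lambda^2}4-t_f\lambda\sqrt{\frac Cn}=\frac{(\sqrt C+1)^2-2\sqrt C(\sqrt C+1)}n=\frac{1-C}n .$$

The lemma gives (4).

*(b) and (c).* Take $U_f=\ell_f+\lambda C/n$ and $t_f=t=1/\lambda$. Suppose that numbers $\rho(f)\ge0$ satisfy

$$E\,e^{-\ell_f/\lambda}\le1-\rho(f)/\lambda. \tag{9}$$

Since $1-u\le e^{-u}$, the left side of (7) is then at most $e^{-C/n}$, and the lemma gives

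$$E\rho(\hat f_n^{(2)})\le R_n^{(2)}+\lambda c_0/n .$$

It remains to verify (9) for each loss.

For (b), put $\delta=f(X)-f^*(X)$, so that $|\delta|\le b$ and $\ell_f=\delta^2-2\delta\,(Y-E[Y\mid X])$. Applying (1) to $Y$ conditionally on $X$, with $s=2\delta/\lambda$, gives

$$E[e^{-\ell_f/\lambda}\mid X]\le e^{-u},\qquad u=\Big(1-\frac{b^2}{2\lambda}\Big)\frac{\delta^2}\lambda\in\Big[0,\frac{b^2}\lambda\Big].$$

Now $e^{-u}\le1-u/(1+u)\le1-u/(1+b^2/\lambda)$. Averaging over $X$ yields (9) with

$$\rho(f)=\frac{\lambda-b^2/2}{\lambda+b^2}\,E\,\delta^2 ,$$

which proves (5).

For (c), put $\alpha=1/\lambda$, $p=p(\cdot\mid f(X))$ and $q=p(\cdot\mid f^*(X))$. By (2),

$$E[e^{-\ell_f/\lambda}\mid X]=\int p^\alpha q^{1-\alpha}\,d\nu\le1-\alpha(1-\alpha)\,d_H^2(f(X),f^*(X)).$$

Averaging over $X$ yields (9) with $\rho(f)=(1-1/\lambda)\,E\,d_H^2(f(X),f^*(X))$, which proves (6).

Finally, $C_n(f)\ge l$ implies $R_n^{(1)}\ge\lambda\sqrt{l/n}$ and $R_n^{(2)}\ge\lambda l/n$, so the indices absorb the remainders. ∎

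**Remarks:** The remainders in (5) and (6) can be dropped under Kraft's condition $c_0\le1$, with no lower bound $l$. In these two cases $t_f=1/\lambda$ and $Ee^{x_f}\le e^{-C_n(f)}$. Using $x_{\hat f}\le\sum_f e^{x_f}-1$ in (8) therefore replaces $\lambda c_0/n$ by $\lambda(c_0-1)/n$.

The constant in (6) is at most twice the one obtained from [8]. The threshold $b^2/2$ in (b) is the reciprocal of the familiar mixability constant of squared error [15].

Display (3) of [1] can also be read with the square root over the whole sum, making the first index $Q_n=(R_n^{(2)})^{1/2}$. That reading is covered too, because $R_n^{(1)}\le Q_n^2+\sqrt\lambda\,Q_n$ and [1] assumes that the indices tend to zero.

The condition $C_n(f)\ge l$ holds with $l=\log2$ for nonempty binary codewords. It also holds for the complexities that [1] builds from priors on parameter cubes of a fixed width $w$. These are at least $k\log(w\sqrt n)$ for a network with $k\ge1$ parameters.

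To see that the condition cannot simply be omitted, let $X$ be constant and $Y\in\{-1,1\}$, with $P(Y=1)=0.45$. Let $\Gamma_n=\{f^*,g\}$ with $g\equiv1$, and use the zero-one, squared error, or logistic loss. With probability $0.45^n$ every $Y_i$ equals $1$, and then $g$ has strictly smaller empirical loss than $f^*$. If $C_n\equiv0$, so that $c_0=2$, both indices vanish while all three risks are positive.

For (a), even Kraft's condition is not enough. In the same example take the zero-one loss, $\lambda=3/4$, $C_n(g)=1.7n$ and $C_n(f^*)=-\log(1-e^{-1.7n})$, so that $c_0=1$. Since $\lambda\sqrt{1.7}<1$, the sample of all ones still selects $g$, and the risk is at least $0.1\times0.45^n$. But the first index, under either reading, is $O(e^{-0.85n})$, and $e^{-0.85}<0.43$.

## V. CLASSIFICATION

The classification result of [1] follows by the reduction given there. Let $Y\in\{-1,1\}$, and classify by $\operatorname{sgn}f(X)$, with $\operatorname{sgn}0=1$. Write $\Delta(f)$ for the probability of error minus the Bayes probability of error. The logistic loss is the log-likelihood loss for $p(y\mid f(x))=e^{yf(x)}/(e^{f(x)}+e^{-f(x)})$. Each index below is computed for the loss in use.

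**Network Classification Theorem:** *Assume (3), and suppose $C_n(f)\ge l>0$ for all $f\in\Gamma_n$ and all large $n$. For the zero-one loss with $\lambda\ge1/\sqrt2$,*

$$E\Delta(\hat f_n^{(1)})=O(R_n^{(1)}).$$

*For squared error with candidates taking values in $[-1,1]$ and $\lambda>2$, or for correctly specified logistic loss with $\lambda>1$,*

$$E\Delta(\hat f_n^{(2)})=O\Big(\sqrt{R_n^{(2)}}\Big).$$

**Proof:** For the zero-one loss, $\Delta(f)=r(f,f^*)$, and (a) applies with $b=1$. For the other losses, let $\eta=E[Y\mid X]$. If $m$ has the same sign as $f(X)$, then

$$\Delta(f)=E\,|\eta|\,1_{\{\operatorname{sgn}m\ne\operatorname{sgn}\eta\}}\le\big(E(m-\eta)^2\big)^{1/2}.$$

For squared error, take $m=f(X)$ and apply (b) with $b=2$. For logistic loss, take $m=\tanh f(X)$. By the Cauchy-Schwarz inequality,

$$|m-\eta|=\sum_{y=\pm1}\big|p(y\mid f(X))-p(y\mid f^*(X))\big|\le2\,d_H(f(X),f^*(X)),$$

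so (c) applies. In both cases, finish by using $E\Delta\le(E\Delta^2)^{1/2}$ over the sample. ∎
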